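# CAUSAL DEPENDENCE, CHANGES OF FRAME, AND SHIFT EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Probabilistic causal dependence is relative to a frame of factors. This paper determines what is invariant when a finite, irreducible, aperiodic Markov chain, taken together with the continuous randomizers that drive it, is redescribed by an invertible translation of bounded temporal range. If some state can succeed itself, the complete invariant is the Jordan form of the transition matrix away from the eigenvalue zero. The proof rests on a theorem about matrices: over any dense subring of the reals, primitive matrices of positive trace that are strong shift equivalent over the ring are also strong shift equivalent over its nonnegative elements. This proves the positive rational shift equivalence conjecture. A real $3\times3$ example shows that the trace assumption cannot be omitted from the matrix theorem.

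## 1. INTRODUCTION

A probabilistic theory of causation says which factors depend on which only after a list of factors, a frame, has been fixed. Spohn (1980), who defined causal independence by means of conditional stochastic independence, notes this relativity and regards it as unavoidable. His concern is that a frame may omit relevant factors. But the relativity remains when nothing is omitted. Two frames may describe exactly the same histories, each factor of either being definable from a few neighbouring factors of the other, and still disagree about causal dependence. What, then, belongs to the process rather than to its description?

I shall answer this for stationary Markov chains which are strictly indeterministic in Spohn's sense of having no impossible transitions, and for a somewhat larger class. Once the chance events driving the chain are included in the description, the only invariants are the nonzero eigenvalues of the transition matrix and the sizes of their Jordan blocks.

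The question leads to an old problem of symbolic dynamics. Williams (1973) reduced the classification of shifts of finite type to a relation between matrices, strong shift equivalence, and conjectured that this relation could be decided by linear algebra. Over the nonnegative integers this is false (Kim and Roush, 1999). For positive matrices over the rationals it has remained a conjecture, the Positive Rational Shift Equivalence Conjecture of Boyle (2008). The best results I know of are those of Kim and Roush (1991) and Boyle, Kim, and Roush (2013). They settle the case of a single nonzero eigenvalue, show that the ends of a path of positive, shift equivalent real matrices are strong shift equivalent, and show that the positive matrices similar to a given one fall into finitely many classes. I shall prove the conjecture, and its analogue over every dense subring of the reals. The main new step is the construction of a path between the two given matrices.

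Section 2 fixes the framework and is preparatory. Section 3 explains what a change of frame is and connects it with matrices. Section 4 states and discusses the results. All proofs are given in Section 5.

Three restrictions apply to the classification. The chains are finite, stationary, irreducible, and aperiodic. Their randomizers are counted among the factors. And some state must be able to succeed itself. I return to the last two at the end of Section 4.

## 2. MECHANISMS AND THEIR MATRICES

Inequalities between matrices are meant entrywise, and $A$ is *positive* if $A>0$. A nonnegative square matrix is *primitive* if one of its powers is positive. Let $P$ be a primitive stochastic matrix and $(X_n)_{n\in\mathbb Z}$ the stationary chain with transition matrix $P$. The chain has no impossible transitions iff $P>0$. I shall need only $\operatorname{tr}P>0$. This also covers chains of higher order without impossible transitions, rewritten in the usual way as chains of first order.

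DEFINITION 1. A *mechanism* for $P$ is a stationary process $\xi_n=(X_n,U_n)$ such that

(a) $U_n$ is independent of $(X_n,\xi_{n-1},\xi_{n-2},\dots)$;

(b) $X_{n+1}=g(X_n,U_n)$ for a fixed measurable $g$, where $g(x,U_n)=y$ has probability $P(x,y)$.

The $U_n$ are its *randomizers*. The mechanism is *continuous* if their distribution is an atomless measure on a standard Borel space, for instance the uniform distribution on $[0,1]$.

By Spohn's condition (3.2), $X_n$ is *causally independent* of $X_0$, for $n>0$ and in the frame of the states, iff the two are stochastically independent conditional on the whole past of $X_0$ together with any selection of $X_1,\dots,X_{n-1}$. The *causal range* of $X_0$ is the set of $n>0$ for which this fails.

DEFINITION 2. The *core* of a square matrix $A$ is the similarity class of its restriction to its eventual range $\bigcap_k\operatorname{Im}A^k$. Equivalently, it is the Jordan form of $A$ with the nilpotent blocks deleted.

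DEFINITION 3 (Williams). Square matrices $A$ and $B$, possibly of different sizes, are *elementarily equivalent* over a semiring if $A=RS$ and $B=SR$ for rectangular matrices $R,S$ over that semiring. They are *strong shift equivalent* over it if a finite chain of elementary equivalences joins them.

A *dense subring* is a dense subring $\mathcal U$ of $\mathbb R$ containing 1, and $\mathcal U_+$ is the set of its nonnegative elements. Examples are $\mathbb R$, $\mathbb Q$, and $\mathbb Z[1/2]$. The following facts are elementary, and the second is well known.

THEOREM 1.

(a) *For primitive stochastic $P$, the factor $X_n$ is causally independent of $X_0$ iff all rows of $P^n$ are equal. Hence the causal range is finite iff the core of $P$ is the $1\times1$ matrix $(1)$.*

(b) *Non-nilpotent matrices over a subfield of $\mathbb R$ are strong shift equivalent over that field iff they have the same core.*

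The eigenvalues of the core other than 1 are thus the rates at which the influence of a state fades without ever disappearing. In (b), negative entries are allowed in $R$ and $S$. Our problem will be to avoid them.

## 3. CHANGES OF FRAME: EXPLICATION

Consider first a coin tossed once a day. If the factor for a day is that day's outcome, no factor causally depends on another. If it is the pair consisting of that day's outcome and the previous one, each factor causally depends on its predecessor. Yet either record can be recovered from the other.

For a second example, let the weather at midnight depend on that at noon by a stochastic matrix $R$, and the weather at the next noon on that at midnight by $S$. One observer records the state at noon and the chance events of the next twenty-four hours. Another does the same from midnight to midnight. Their transition matrices are $RS$ and $SR$, and they need not even agree on the number of states. Still, each can compute an entry of the other's diary from two entries of his own.

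DEFINITION 4. Stationary processes $\xi$ and $\eta$ are *interdefinable* iff there are a number $r$ and a measure preserving isomorphism $\Phi$ of their path spaces, modulo null sets and commuting with the time shift, such that $\Phi(\xi)_0$ is a measurable function of $\xi_{-r},\dots,\xi_r$, and $\Phi^{-1}(\eta)_0$ is a measurable function of $\eta_{-r},\dots,\eta_r$.

This is an equivalence relation, often called block isomorphism. The bound $r$ ensures that both frames date events in roughly the same way. If translations of finite but unbounded range were admitted, entropy would be the only invariant of primitive chains (Keane and Smorodinsky, 1979), and nothing of their causal structure would survive.

A continuous mechanism is interdefinable with its chain of states accompanied by an independent sequence of independent uniform variables (see the proof of Theorem 2). One may therefore also think of the randomizers as causally isolated factors added to the frame.

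THEOREM 2. *Let $P$ and $Q$ be primitive stochastic matrices.*

(a) *If mechanisms for $P$ and $Q$ are interdefinable, then $P$ and $Q$ have the same core.*

(b) *If $P$ and $Q$ are strong shift equivalent over $\mathbb R_+$, their continuous mechanisms are interdefinable. If they are strong shift equivalent over $\mathbb Q_+$, then for some $q$ they have interdefinable mechanisms whose randomizers are fair $q$-sided dice.*

Part (a) adapts an invariant of Kitchens (1981). Part (b) is our second example, which is Williams' recoding. So we have a necessary condition that is easy to check, and a sufficient condition that asks for a chain of nonnegative factorizations of unknown length and size. It remains to close the gap between them.

## 4. CHANGES OF FRAME: PROPERTIES

THEOREM 3. *Let $P$ and $Q$ be primitive stochastic matrices with $\operatorname{tr}P>0$.*

(a) *Their continuous mechanisms are interdefinable iff $P$ and $Q$ have the same core.*

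(b) *If $P$ and $Q$ are rational and have the same core, then for some $q$ they have interdefinable mechanisms whose randomizers are fair $q$-sided dice.*

This follows from the next theorem, in which the matrices need not be stochastic.

THEOREM 4. *Let $\mathcal U$ be a dense subring of $\mathbb R$, and let $P$ and $Q$ be primitive matrices over $\mathcal U_+$ with positive trace. If they are strong shift equivalent over $\mathcal U$, they are strong shift equivalent over $\mathcal U_+$. In particular, when $\mathcal U$ is a field, they are strong shift equivalent over $\mathcal U_+$ iff they have the same core.*

Over a field, having the same core is what is called shift equivalence. Thus the case $\mathcal U=\mathbb Q$, $P>0$, $Q>0$ is the conjecture mentioned in the introduction.

The idea of the proof can be put in terms of frames. If $P$ and $Q$ are similar, a linear translation between their states exists, but it may involve negative numbers. Combined with sufficiently many steps of the chain, it becomes positive. Translation therefore takes time. Now toss a coin at each step, with probability $s$ of heads. Keep the books in terms of $P$, but postpone the entries during a run of heads. If the run grows long enough, use the accumulated time to translate, and continue in terms of $Q$ until the next tail. For $s=0$ this is the chain $P$, for $s=1$ it is the chain $Q$, and its core does not depend on $s$. The resulting matrices have many zero entries, but a small conjugation makes the whole path positive. The path method of Kim and Roush then becomes applicable.

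Here are some consequences.

THEOREM 5. *In (a)–(c), let $P$ be a primitive stochastic matrix, and let all mechanisms be continuous.*

(a) *The mechanism for $P$ is interdefinable with a sequence of independent, identically distributed factors iff the causal range of the chain is finite.*

(b) *If $\operatorname{tr}P>0$, it is interdefinable with the mechanism for the time-reversed chain.*

(c) *If $\operatorname{tr}P>0$, it is interdefinable with a pair of independent mechanisms for primitive stochastic $Q_1$ and $Q_2$ iff $P$ and $Q_1\otimes Q_2$ have the same core.*

(d) *Let $A$ and $B$ be primitive integer matrices with positive trace. Their shifts of finite type become topologically conjugate after multiplication by one and the same full shift iff $A$ and $B$ have the same core.*

By (a), causal dependence of finite range in such a chain can always be removed by a change of frame, and causal dependence of infinite range never can. The matrix theorem needed for (a) alone is the single eigenvalue case already due to Kim and Roush. The range of the translation may have to exceed the causal range (cf. Aaronson, Gilat, and Keane, 1992), and the analogous statement for finitely dependent processes without the Markov property is false (Holroyd and Liggett, 2016). Part (c) complements Spohn's Theorem 5, which describes the partitions of a given frame into causally independent parts. It says when such a partition, with prescribed parts, can be obtained by changing the frame. Part (d) says that Williams' conjecture becomes true for mixing shifts with a fixed point once a suitable die is added.

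Let me finally discuss the restrictions. The randomizers cannot be left out. All positive chains on two states with the same second eigenvalue have the same core, but they differ in entropy, so the chains themselves are not all interdefinable. The assumption about the trace cannot be omitted from Theorem 4 either:

THEOREM 6. *There are two similar, primitive, stochastic real $3\times3$ matrices of trace zero which are not strong shift equivalent over $\mathbb R_+$.*

The obstruction used here vanishes for rational matrices, and it concerns finite chains of factorizations rather than arbitrary measurable translations. So I do not know whether the assumption about the trace is needed in Theorem 3, or in Theorem 4 for $\mathcal U=\mathbb Q$. Nor do I give a bound on the range of the translations or on the size of the die.

## 5. PROOFS

*Proof of Theorem 1.* (a) If the conditioning set contains one of $X_1,\dots,X_{n-1}$, the required independence follows from the Markov property. The remaining condition says that, for every state $w$, all successors $x$ of $w$ have the same row $P^n(x,\cdot)$. This row is then $P^{n+1}(w,\cdot)$. Multiplying by $P$ and iterating, we get $P^{n+k}(w,\cdot)=P^n(x,\cdot)$ whenever $P^k(w,x)>0$. By primitivity all rows of $P^n$ are equal. The converse is clear. Finally, the core is $(1)$ iff all high powers of $P$ have rank one.

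(b) If $A=RS$ and $B=SR$, then $SA=BS$. So $S$ maps the eventual range of $A$ into that of $B$, and it does so injectively because $RS$ is injective there. By symmetry the cores agree. Conversely, a rank factorization makes a singular nonzero matrix elementarily equivalent to a smaller one. Hence a non-nilpotent matrix is strong shift equivalent to an invertible one, which represents its core. Matrices over the field that are similar over $\mathbb R$ are similar over the field, and similar matrices are elementarily equivalent. ∎

*Proof of Theorem 2.* (a) Let the state $Y_n$ of the second mechanism be a function of $\xi_{n-r},\dots,\xi_{n+r}$. Put
$$F(y,x)=\Pr(X_{r+1}=x\mid Y_0=y),\qquad G(x,y)=\Pr(Y_r=y\mid X_0=x).$$
Given $X_m$, the variables $(\xi_k)_{k<m}$ are independent of $(\xi_k)_{k\ge m}$. Conditioning on $X_{r+1}$ and $X_{n+r+1}$ therefore gives $Q^{n+2r+1}=FP^nG$ for all $n\geq 0$. Hence $Q^{2r+1}p(Q)=Fp(P)G$ for every complex polynomial $p$. Take $p(z)=z^N(z-\lambda)^k$ with $N$ large. It follows that the rank of $(Q-\lambda)^k$ on the eventual range of $Q$ is at most the corresponding rank for $P$. By symmetry these ranks are equal for all $\lambda\in\mathbb C$ and $k\ge0$, and they determine the core.

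(b) For a nonnegative matrix $A$, call the points of a copy of the interval $[0,A(x,y))$, with Lebesgue measure, the *$A$-edges* from $x$ to $y$. Suppose $A$ is square, and let a nonnegative row $l$ and column $v$ satisfy $lA=l$, $Av=v$, $lv=1$. If $e_i$ ranges over the edges from $x_i$ to $x_{i+1}$, the measures
$$l(x_0)\,de_0\cdots de_{k-1}\,v(x_k)\tag{5.1}$$
are consistent and define a stationary process of consecutive edges.

For $A=P$ this is the continuous mechanism. Indeed, the pairs $(x,u)$ with $g(x,u)=y$ may be identified with the edges from $x$ to $y$, since atomless standard measure spaces of equal mass are isomorphic. An edge is also given by its two ends and its relative position in its interval, and these positions are uniform, mutually independent, and independent of the states. This proves the remark preceding Theorem 2.

Let $A=RS$ and $B=SR$ with $R,S\ge0$. By the same isomorphism theorem, identify the $A$-edges from $x$ to $y$ with the pairs consisting of an $R$-edge from $x$ to some $z$ and an $S$-edge from $z$ to $y$. Do the same for $B$, in the opposite order. Split each $A$-edge of a path, and join each $S$-edge to the following $R$-edge. This operation is invertible, and in both directions each new edge depends on two old ones. Integrating out the first $R$-edge and the last $S$-edge in (5.1) shows that the image is the process belonging to $B$, $lR$, and $Sv$, which again satisfy our three equations. Along a chain from $P$ to $Q$ we arrive at the mechanism for $Q$, because the fixed vectors of $Q$ are unique up to scale.

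In the rational case let $q_0$ be a common denominator of all the factors $R,S$ in the chain, and put $q=q_0^2$. Use finite sets of edges, giving mass $1/q_0$ to each $R$-edge and $S$-edge and mass $1/q$ to each $A$-edge. ∎

We now prepare the proof of Theorem 4. Fix $\mathcal U$, and write $A\approx B$ for strong shift equivalence over $\mathcal U_+$. The letter $J$ denotes a matrix of ones of whatever shape is required, and $e_j$ a unit column. The first two lemmas are due to Kim and Roush (1986, 1991); see Boyle, Kim, and Roush (2013) for dense subrings. I include short proofs.

LEMMA 1. *If $A$ is primitive over $\mathcal U_+$ and has positive trace, then $A\approx B$ for some positive $B$.*

*Proof.* Let $A(a,a)>0$. Choose a column $u$ over $\mathcal U$ with $0<u_i<A(i,a)$ where $A(i,a)>0$, and $u_i=0$ elsewhere. Then $A'=A-ue_a^T$ has the same support as $A$, and
$$A=\begin{pmatrix}I&u\end{pmatrix}\begin{pmatrix}A'\\ e_a^T\end{pmatrix}\approx\begin{pmatrix}A'&A'u\\ e_a^T&u_a\end{pmatrix}.$$
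The new matrix is irreducible. Its new state has a loop, and is reached in one step from every state that reaches $a$ in at most two steps. Repeat this with the new state in place of $a$. The largest number of steps needed to reach the distinguished state decreases until it is 1. So we may assume that some column $j$ of $A$ is positive.

Let $w$ be the column of ones with its $j$th entry replaced by 0, and let $h=I+\varepsilon we_j^T$ with small positive $\varepsilon\in\mathcal U$. Then $Ah^{-1}=A-\varepsilon Awe_j^T$ is nonnegative with the same support as $A$. Hence $A=(Ah^{-1})h\approx hAh^{-1}$. In the last matrix no positive entry has been lost, and every column $k$ with $A(j,k)>0$ is positive. By irreducibility, repetition makes all columns positive. ∎

LEMMA 2. *Let $A$ be a $d\times d$ matrix over $\mathcal U$, and put $B(g)=g^{-1}Ag$. If $g(s)$, $0\le s\le1$, is a continuous curve in $SL_d(\mathbb R)$ with ends in $SL_d(\mathcal U)$, and $B(g(s))>0$ throughout, then $B(g(0))\approx B(g(1))$.*

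*Proof.* Let $B(g_*)>0$. There are positive matrices in $SL_d(\mathcal U)$ arbitrarily near $I$, namely products of a lower and an upper unitriangular matrix with small positive entries. Choose such an $H$ with $B(g_*)H^{-1}>0$. If $g,g'\in SL_d(\mathcal U)$ are sufficiently near $g_*$, then $H'=Hg^{-1}g'$, $B(g)H^{-1}$, and $B(g')H'^{-1}$ are positive. Therefore
$$B(g)\approx HB(g)H^{-1}=H'B(g')H'^{-1}\approx B(g').$$
Cover the curve by a finite chain of overlapping open neighbourhoods of this kind. Each overlap meets $SL_d(\mathcal U)$, which is dense because the elementary matrices generate $SL_d(\mathbb R)$. ∎

Let $\mathcal C$ be the ring of continuous real functions on $[0,1]$ whose values at 0 and 1 lie in $\mathcal U$. A *path* is a square matrix over $\mathcal C$, and matrices over $\mathcal U$ are regarded as constant paths. A *zero extension* of a path $A$ is a path of one of the forms
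$$\begin{pmatrix}A&x\\0&0\end{pmatrix},\qquad\begin{pmatrix}A&0\\y&0\end{pmatrix}.$$
It is elementarily equivalent to $A$ over $\mathcal C$. Call two paths *conjugate* if they are conjugate by a matrix over $\mathcal C$ with constant determinant $\pm1$. Write $A\preceq B$ if $B$ is conjugate to an iterated zero extension of $A$. This relation is transitive, since a zero extension of a conjugate of $A$ is a conjugate of a zero extension of $A$. Finally, put
$$Z(B)=\begin{pmatrix}B&0\\I&0\end{pmatrix}.$$
A *standard extension* of $B$ is a matrix obtained by repeating the operation $B\mapsto Z(B)\oplus0$, with zero summands of any size. It is an iterated zero extension of $B$, and it is constant if $B$ is constant.

The use of zero extensions goes back to Maller and Shub (1985). The point of the following version is that one of the two extensions is standard.

LEMMA 3. *If $A$ and $B$ are strong shift equivalent over $\mathcal C$, then $A\preceq B^*$ for some standard extension $B^*$ of $B$.*

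*Proof.* First let $A=RS$ and $B=SR$. Then
$$\begin{pmatrix}I&0\\S&I\end{pmatrix}\begin{pmatrix}A&R\\0&0\end{pmatrix}\begin{pmatrix}I&0\\-S&I\end{pmatrix}=\begin{pmatrix}0&R\\0&B\end{pmatrix}.$$
Exchanging the two blocks and making another zero extension, we get
$$A\preceq\begin{pmatrix}B&0&0\\R&0&0\\I&0&0\end{pmatrix}.$$
Subtract $R$ times the third block row from the second. The inverse column operation changes nothing. Hence $A\preceq Z(B)\oplus0$.

Next, $B\preceq B'$ implies $Z(B)\oplus0\preceq Z(B')\oplus0$, for zero summands of equal size. If $B'$ is conjugate to $B$ by $g$, use $g\oplus g\oplus I$. If $B'$ is a zero extension of $B$, then $Z(B')\oplus0$ arises from $Z(B)\oplus0$, up to the order of the indices, by two zero extensions: first add the new indices of $B'$, and then their copies, whose columns vanish.

Now use induction on the length of a chain $A,A_1,\dots,B$. If $A_1\preceq B^*$, then $A\preceq Z(A_1)\oplus0\preceq Z(B^*)\oplus0$. ∎

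LEMMA 4. *If $A$ is a positive path and $A\preceq B$, then $B$ is conjugate to a positive path $A'$ with $A'(0)\approx A(0)$ and $A'(1)\approx A(1)$.*

*Proof.* By induction and transposition it suffices to treat
$$B=\begin{pmatrix}A&x\\0&0\end{pmatrix}=\begin{pmatrix}I\\0\end{pmatrix}\begin{pmatrix}A&x\end{pmatrix}.$$
Choose an integer $k$ such that $x'=x+kAJ>0$ throughout $[0,1]$. Then choose a positive $\varepsilon\in\mathcal U$ such that $A-\varepsilon x'J>0$ throughout. With
$$T=\begin{pmatrix}I&0\\ \varepsilon J&I\end{pmatrix}\begin{pmatrix}I&-kJ\\0&I\end{pmatrix}$$
we have
$$TBT^{-1}=\begin{pmatrix}I\\ \varepsilon J\end{pmatrix}\begin{pmatrix}A-\varepsilon x'J&x'\end{pmatrix}>0.$$
The two factors are nonnegative, and their product in the other order is $A$. ∎

These lemmas have two consequences. The first, and a version of the second for $\mathcal U=\mathbb R$, are in Boyle, Kim, and Roush (2013).

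**(5.2)** *If positive $P$ and $Q$ are strong shift equivalent over $\mathcal U$, there are positive $P'\approx P$ and $Q'\approx Q$ which are similar over $\mathcal U$.*

Indeed, $P\preceq Q^*$ by Lemma 3, and also $Q\preceq Q^*$. Apply Lemma 4 to both relations and evaluate at 0.

**(5.3)** *If a positive path $A$ is strong shift equivalent over $\mathcal C$ to a constant path, then $A(0)\approx A(1)$.*

Indeed, Lemmas 3 and 4 give a constant $B^*$ and a positive path $A'(s)=g(s)^{-1}B^*g(s)$, with $g$ over $\mathcal C$ of constant determinant $\pm1$, whose ends are $\approx$-equivalent to those of $A$. Apply Lemma 2 to $A'(0)$ and the curve $g(0)^{-1}g(s)$.

Our paths will have zero entries, so we must extend (5.3). Write $[M,W]=MW-WM$. Call a nonnegative real square matrix $M$ *flexible* if there is a real matrix $W$ such that
$$\text{for all } i,j:\quad M_{ij}>0\ \text{ or }\ [M,W]_{ij}>0.\tag{5.4}$$

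LEMMA 5. *Let the path $M$ be strong shift equivalent over $\mathcal C$ to a constant path, and let every $M(s)$ be flexible. Then there is a neighbourhood $\mathcal N$ of $I$ in $SL(\mathbb R)$ such that*
$$h_0^{-1}M(0)h_0\approx h_1^{-1}M(1)h_1$$
*whenever $h_0,h_1\in\mathcal N\cap SL(\mathcal U)$ and both sides are positive. Such $h_0,h_1$ exist arbitrarily near $I$.*

*Proof.* For fixed $W$, condition (5.4) for $M(s)$ is open in $s$. For fixed $s$, it is convex in $W$. A partition of unity therefore gives a continuous $W(s)$ satisfying it for all $s$. Subtracting a scalar matrix, we may assume $\operatorname{tr}W(s)=0$. By compactness there is $c>0$ such that, for all $s,i,j$, one of the two numbers in (5.4) is at least $2c$.

For any matrix $B$ put $B_{s,t}=e^{-tW(s)}Be^{tW(s)}$, so that $\partial B_{s,t}/\partial t=[B_{s,t},W(s)]$. Choose $\delta>0$ so small that, whenever $\|B-M(s)\|\le\delta$ and $0\le t\le\delta$, the matrices $B_{s,t}$ and $[B_{s,t},W(s)]$ are entrywise within $c$ of $M(s)$ and $[M(s),W(s)]$. For such $B$, each entry of $B_{s,t}$ either stays at least $c$ or increases strictly with $t$. Hence

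**(5.5)** *if $B\ge0$ and $\|B-M(s)\|\le\delta$, then $B_{s,t}>0$ for $0<t\le\delta$.*

Applied to $B=M(0)$ and $B=M(1)$ with small $t$, and combined with the density of $SL(\mathcal U)$, this proves the last assertion of the lemma.

By (5.5) and compactness there is a path-connected neighbourhood $\mathcal N$ of $I$ such that, for all $h\in\mathcal N$ and all $s$,
$$\|h^{-1}M(s)h-M(s)\|\le\delta,\qquad (h^{-1}M(s)h)_{s,\delta}>0.$$
Given $h_0,h_1$ as in the lemma, join them by a curve $h(s)$ in $\mathcal N$. Traverse in succession

1. $(h_0^{-1}M(0)h_0)_{0,t}$, for $t$ from 0 to $\delta$;
2. $(h(s)^{-1}M(s)h(s))_{s,\delta}$, for $s$ from 0 to 1;
3. $(h_1^{-1}M(1)h_1)_{1,t}$, for $t$ from $\delta$ to 0.

Parametrized by $[0,1]$, this is a positive path. It is conjugate to $M\circ\varphi$ for a continuous $\varphi:[0,1]\to[0,1]$ fixing 0 and 1. Composition with $\varphi$ is a ring endomorphism of $\mathcal C$ fixing the constants. So the new path is strong shift equivalent over $\mathcal C$ to a constant path, and (5.3) applies. ∎

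LEMMA 6. *Let $M\ge0$ have an algebraically simple eigenvalue with a right eigenvector $v>0$ and a left eigenvector $l\ge0$. Suppose there is an index $j$ with $l_j>0$ such that $M_{ij}>0$ whenever $l_i>0$. Then $M$ is flexible.*

*Proof.* Otherwise no element of the linear space of commutators $[M,W]$ is positive at all the zero positions of $M$. By the separation theorem, in the form of Gordan's alternative, some nonzero nonnegative matrix supported on these positions is orthogonal to that space. Let $\Gamma$ be its transpose. Then $\operatorname{tr}(\Gamma[M,W])=0$ for all $W$, so $\Gamma$ commutes with $M$. Also $\Gamma_{ki}=0$ whenever $M_{ik}>0$.

By simplicity, $\Gamma v=\gamma v$ for some $\gamma$, and $l\Gamma$ is a multiple of $l$. If $l_i=0$, then $(l\Gamma)_i=0$, and hence $\Gamma_{ji}=0$. If $l_i>0$, then $M_{ij}>0$, and again $\Gamma_{ji}=0$. Thus row $j$ of $\Gamma$ vanishes, and $\gamma=0$. But $\Gamma v=0$ with $v>0$ forces $\Gamma=0$, a contradiction. ∎

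*Proof of Theorem 4.* By Lemma 1 and (5.2) we may assume that $P$ and $Q$ are positive and that $Q=C^{-1}PC$, with $C$ and $C^{-1}$ over $\mathcal U$.

*The translations.* Let $\lambda$ be the Perron eigenvalue of $P$. Then $\lambda^{-m}P^m\to v_Pl_P$, where $v_P$ and $l_P$ are positive right and left eigenvectors with $l_Pv_P=1$. The vectors $C^{-1}v_P$ and $l_PC$ are eigenvectors of $Q$ for $\lambda$, so each is positive or negative. They have the same sign, since their product is 1. Replacing $C$ by $-C$ if necessary, we make both positive. Hence, for some $m\ge2$,
$$R=P^mC>0,\qquad S=C^{-1}P^m>0.$$

*The first path.* Put $n=2m-1$, and define, with block indices $0,\dots,n$,
$$M(s)=\begin{pmatrix}
(1-s)P&sI&&&\\
(1-s)P^2&0&\ddots&&\\
\vdots&&\ddots&sI&\\
(1-s)P^n&&&0&sR\\
(1-s)S&&&&sQ
\end{pmatrix}.\tag{5.6}$$
Explicitly, block $(k,0)$ is $(1-s)P^{k+1}$ for $k<n$, and block $(k,k+1)$ is $sI$ for $k<n-1$. The blocks $(n-1,n)$, $(n,0)$, and $(n,n)$ are $sR$, $(1-s)S$, and $sQ$. All other blocks vanish.

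I claim that $M$ is strong shift equivalent over $\mathcal C$ to the constant $P$. For $a+b=n+1$, let $M_{a,b}$ be (5.6) with those last three blocks replaced by $sP^a$, $(1-s)P^b$, and $sP$. Conjugation by $\operatorname{diag}(I,\dots,I,C)$ turns $M$ into $M_{m,m}$. For $b\ge1$, let $L$ be (5.6) with the three blocks replaced by $sP^a$, $(1-s)P^{b-1}$, and $sI$, and let $\Delta=\operatorname{diag}(I,\dots,I,P)$. Then
$$\Delta L=M_{a,b},\qquad L\Delta=M_{a+1,b-1}.$$
So $M$ is strong shift equivalent to $M_{0,n+1}$.

Now let $N_k$ be the matrix with block indices $0,\dots,k$ which has $(1-s)P^{i+1}$ at $(i,0)$ for $i\le k$, has $sI$ at $(i,i+1)$ for $i<k$, and has $sP$ added at $(k,k)$. Thus $N_n=M_{0,n+1}$. For $k\geq1$, the last block row of $N_k$ is $P$ times the preceding one. Therefore $N_k=KL'$, where $L'$ consists of the first $k$ block rows of $N_k$, and $K$ is the identity with the block row $(0,\dots,0,P)$ appended. Multiplication gives $L'K=N_{k-1}$. Since $N_0=(1-s)P+sP=P$, the claim follows.

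*The second path.* Let $M^*$ be the matrix of the same size whose last block column is $(J,\dots,J,Q)$, read downwards, and whose other blocks vanish. Put
$$M'(s)=(1-s)M(1)+sM^*.$$
This matrix is nonnegative and block upper triangular, has diagonal blocks $0,\dots,0,Q$, and has no zero row. Up to the order of the indices it is an iterated zero extension of $Q$. So $M'$ is strong shift equivalent over $\mathcal C$ to the constant $Q$.

*Flexibility.* By Theorem 1(b), all the matrices $M(s)$ and $M'(s)$ have the core of $P$. So $\lambda$ is their spectral radius and is a simple eigenvalue.

The column with blocks
$$v_P,\ \lambda v_P,\ \dots,\ \lambda^{n-1}v_P,\ \lambda^{m-1}C^{-1}v_P$$
is a positive right eigenvector of $M(s)$ for $\lambda$. A nonnegative left eigenvector $l$ exists by the Perron–Frobenius theorem. For $s<1$, any column $j$ in block 0 is positive, and so $l_j=\lambda^{-1}(lM(s))_j>0$. Hence Lemma 6 applies.

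For $M'(s)$, including $M'(0)=M(1)$, the row $(0,\dots,0,l_PC)$ is a left eigenvector. The positive right eigenvector of $Q$ extends, by solving the block rows from the bottom up, to a right eigenvector of $M'(s)$. It is positive because no row of $M'(s)$ vanishes. As $Q>0$, Lemma 6 applies with any $j$ in the last block.

*The ends.* Lemma 5 thus applies to both paths. Let $\mathcal N$ be the intersection of the two neighbourhoods it provides. We have
$$M(0)=\begin{pmatrix}P&0\\y&0\end{pmatrix}\quad\text{with } y>0.$$
Take $h_0=\begin{pmatrix}I&\varepsilon J\\0&I\end{pmatrix}$ with small positive $\varepsilon\in\mathcal U$. Then $h_0\in\mathcal N$, and
$$h_0^{-1}M(0)h_0=\begin{pmatrix}P-\varepsilon Jy\\y\end{pmatrix}\begin{pmatrix}I&\varepsilon J\end{pmatrix}>0.$$
The factors are nonnegative, and their product in the other order is $P$. The matrix $M'(1)=M^*$ has the same form, with $Q$ in place of $P$ and the blocks reordered. So there is $h_2\in\mathcal N\cap SL(\mathcal U)$ with $0<h_2^{-1}M'(1)h_2\approx Q$. By Lemma 5 there is $h_1\in\mathcal N\cap SL(\mathcal U)$ with $h_1^{-1}M(1)h_1>0$, and two applications of that lemma give
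$$P\approx h_0^{-1}M(0)h_0\approx h_1^{-1}M(1)h_1\approx h_2^{-1}M'(1)h_2\approx Q.$$
The assertion about fields follows from Theorem 1(b). ∎

*Proof of Theorem 3.* Necessity in (a) is Theorem 2(a). If the cores agree, then $\operatorname{tr}Q=\operatorname{tr}P>0$. Apply Theorem 4 with $\mathcal U=\mathbb R$ or $\mathbb Q$, and then Theorem 2(b). ∎

*Proof of Theorem 5.* (a) If the causal range is finite, the core is $(1)$ and the trace is 1. Apply Theorem 3 with $Q=(1)$, whose mechanism is an independent sequence. Conversely, if the mechanism is interdefinable with an independent sequence, then $X_0$ and $X_n$ are independent for all large $n$, and Theorem 1(a) applies.

(b) Let $D$ be the diagonal matrix of stationary probabilities. The reversed chain has the matrix $D^{-1}P^TD$, which is similar to $P$.

(c) The independent pair is a continuous mechanism for the primitive matrix $Q_1\otimes Q_2$.

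(d) The product of the shift of $A$ with the full $q$-shift is the shift of $qA$. By Williams' theorem, two shifts of finite type are conjugate iff their matrices are strong shift equivalent over $\mathbb Z_+$. Necessity therefore follows from Theorem 1(b). Conversely, Theorem 4 gives a chain from $A$ to $B$ over $\mathbb Q_+$. Multiplying all its factors by a common denominator $q_0$ gives a chain from $q_0^2A$ to $q_0^2B$ over $\mathbb Z_+$. ∎

*Proof of Theorem 6.* The idea that a vanishing trace protects an invariant of nonnegative factorizations is that of Kim and Roush (1999) and Wagoner (2000). Here I use the familiar symplectic form on a similarity class. For a complex square matrix $A$, let $\mathcal T_A$ be the space of all $[A,W]$, and put
$$\omega_A([A,V],[A,W])=\operatorname{tr}([A,V]W)=\operatorname{tr}(A[V,W]).$$
The second expression is alternating in $V,W$, and the first depends on $V$ only through $[A,V]$. So $\omega_A$ is a well-defined alternating form on $\mathcal T_A$. The first expression shows that it is nondegenerate.

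Choose algebraically independent real numbers $a,b$ near $1/3$, and put
$$c=\frac{(1-a)(1-b)-1/3}{1-a-b},\qquad
P=\begin{pmatrix}0&a&1-a\\1-b&0&b\\c&1-c&0\end{pmatrix}.$$
Then $c$ is near $1/3$, so $P$ is stochastic and primitive. Let $Q$ be the matrix of the same form with $a=b=c=1/3$. Both have trace 0, determinant $1/3$, and the eigenvalue 1. Hence both have the characteristic polynomial $(z-1)(z^2+z+1/3)$. Its roots are distinct, so $P$ and $Q$ are similar.

Extend $\partial/\partial a$ and $\partial/\partial b$ from $\mathbb Q(a,b)$ to derivations $\partial_1,\partial_2$ of $\mathbb C$, and apply them to matrices entrywise. They vanish on algebraic numbers. If $A$ has algebraic eigenvalues, write $A=g^{-1}A_0g$ with $A_0$ in Jordan form. Then $\partial_iA=[A,g^{-1}\partial_ig]\in\mathcal T_A$, and we may define
$$\kappa(A)=\omega_A(\partial_1A,\partial_2A).$$

*Invariance.* Let $A=RS$ and $B=SR$ have algebraic eigenvalues. So does $T=\begin{pmatrix}0&R\\S&0\end{pmatrix}$, whose square is $A\oplus B$. Write $\partial_iT$ as the commutator of $T$ with some matrix, and let $V_i,W_i$ be the diagonal blocks of that matrix. Then
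$$\partial_iR=RW_i-V_iR,\qquad \partial_iS=SV_i-W_iS,$$
whence $\partial_iA=[A,V_i]$ and $\partial_iB=[B,W_i]$. Moreover,
$$\operatorname{tr}(\partial_1R\,\partial_2S)=\operatorname{tr}(RW_1SV_2)+\operatorname{tr}(RW_2SV_1)-\operatorname{tr}(BW_1W_2)-\operatorname{tr}(AV_2V_1).$$
Subtracting the same formula with 1 and 2 exchanged gives
$$\kappa(A)-\kappa(B)=\operatorname{tr}(\partial_1R\,\partial_2S-\partial_2R\,\partial_1S).\tag{5.7}$$
If $R,S\ge0$ and $\operatorname{tr}RS=0$, then for all $i,j$ one of $R_{ij}$ and $S_{ji}$ is zero, and the right side of (5.7) vanishes. All matrices in a chain starting from $P$ have trace zero and algebraic eigenvalues. So $\kappa$ is constant along any such chain over $\mathbb R_+$. Since $Q$ is rational, $\kappa(Q)=0$.

*Nonvanishing.* It remains to show $\kappa(P)\ne0$. As $P$ has distinct eigenvalues, $\mathcal T_P$ has dimension 6. Let $\mathcal D$ be the space of all $[P,D]$ with $D$ diagonal. If $d$ is the column of diagonal entries of $D$, the row sums of $[P,D]$ form the column $Pd-d$, which vanishes only for scalar $D$. Hence $\mathcal D$ has dimension 2, and no nonzero element of it has all row sums zero.

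Since $\omega_P(E,[P,D])=\operatorname{tr}(ED)$, every $E\in\mathcal T_P$ with zero diagonal is $\omega_P$-orthogonal to $\mathcal D$. This applies to the elements of $\mathcal D$ and to $\partial_1P$ and $\partial_2P$. The last two have zero row sums, and their entries $(1,2)$ and $(2,3)$ show that they are linearly independent. Together with $\mathcal D$ they therefore span a space of dimension 4. If $\kappa(P)=0$, the form $\omega_P$ vanishes on this space. That is impossible for a nondegenerate alternating form in dimension 6. ∎
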